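# The Price of Fewer Orthogonalizations in Rank Aware Pursuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rank aware pursuits recover a jointly $k$-sparse $n\times r$ matrix in general position from $O(k+\frac kr\log n)$ noiseless Gaussian measurements. They orthogonalize the residual at every iteration. We determine how much of the gain from rank survives with only $q$ orthogonalizations. When $\log k=o(\log n)$ and $r=o(\min\{\sqrt k,\log n\})$, the worst case threshold over signals in general position is
$$m=(2+o(1))\max\{k-q(r-1),\,k/r\}\log n .$$
The lower bound holds even if wrong selections are tolerated and each orthogonalization is replaced by any channel weighting, or any ranking of the atoms, computed from the observations and the atoms already chosen. A thresholded version of RA-OMP attains it.

**Index Terms**

Multiple measurement vectors, rank aware pursuit, simultaneous orthogonal matching pursuit, lower bounds.

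## I. Introduction

Orthogonal Matching Pursuit (OMP) recovers a fixed $k$-sparse vector in $\mathbb R^n$ from $O(k\log n)$ Gaussian measurements [1], and asymptotically $2k\log n$ suffice [2]. In the multiple measurement vector (MMV) problem one observes $\mathbf Y=\Phi\mathbf X$, where the $r$ columns of $\mathbf X$ share a support of size $k$. Simultaneous OMP (SOMP) is rank blind in the worst case [3]. In contrast, Blanchard and Davies [4] proved that two rank aware algorithms, RA-OMP+MUSIC and RA-ORMP, recover any fixed $\mathbf X$ in general position with high probability once
$$m\ge Ck\left(\tfrac1r\log n+1\right).\tag{1}$$

These algorithms orthogonalize the residual before every greedy selection. As [4] points out, this separates them from the method of Lee and Bresler [5], which orthogonalizes $\mathbf Y$ once and then runs SOMP. It is natural to ask whether (1) can be strengthened to cover one orthogonalization, or a few, or some better preprocessing of the channels.

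We show that it cannot, and we find the exact tradeoff. Allow a pursuit to change its selection rule $q$ times, in the sense of Definition 1 below, and put
$$K=\max\{k-q(r-1),\ k/r\}.\tag{2}$$
If $K\to\infty$ and $\log k=o(\log n)$, every such pursuit needs $(2-o(1))K\log n$ measurements for some $\mathbf X$ in general position. If also $r=o(K)$ and $k=o(K\log n)$, then $(2+o(1))K\log n$ measurements suffice. In this regime each orthogonalization is worth $r-1$ nonzero rows, until $q$ reaches $k/r$. The obstacle is a lack of information: one channel transform chosen with knowledge of $\mathbf X$ already gives (1).

## II. Notation and Problem Formulation

Throughout, $2\le r\le k\le m<n$. The matrix $\mathbf X\in\mathbb R^{n\times r}$ has rows $x_i^T$ and row support $\Lambda$, with $|\Lambda|=k$. It is in *general position* if any $r$ of its nonzero rows are linearly independent. The dictionary $\Phi\in\mathbb R^{m\times n}$ is independent of $\mathbf X$ and has i.i.d. $\mathcal N(0,m^{-1})$ entries. Its columns $\varphi_i$ are the *atoms*, and an atom is *wrong* if $i\notin\Lambda$.

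We write $\Phi_\Omega$ and $\mathbf X_{\Omega,:}$ for column and row submatrices, and $\mathbf P_\Omega^\perp$ for the projector onto $\operatorname{range}(\Phi_\Omega)^\perp$. Unmarked norms are Euclidean or spectral. For a matrix of full column rank, $\operatorname{ortho}(\mathbf B)=\mathbf B(\mathbf B^T\mathbf B)^{-1/2}$.

We use three known facts. For a fixed matrix $\mathbf B$ and $L>0$, Gaussian concentration gives
$$\mathbb P\left\{\sqrt m\,\|\mathbf B^T\varphi_i\|>\|\mathbf B\|_F+\sqrt{2L}\,\|\mathbf B\|\right\}\le e^{-L}.\tag{3}$$
By [6, Thm. II.13], each of the bounds
$$\sigma_{\min}(\Phi_\Lambda)\ge1-\frac{\sqrt k+\sqrt{2L}}{\sqrt m},\qquad \sigma_{\max}(\Phi_\Lambda)\le1+\frac{\sqrt k+\sqrt{2L}}{\sqrt m}\tag{4}$$
fails with probability at most $e^{-L}$. Finally, Forster's theorem [7] states that for $\mathbf X$ in general position there is an invertible $\mathbf W$ such that normalizing the rows of $\mathbf X_{\Lambda,:}\mathbf W$ gives a matrix $\bar{\mathbf X}$ with $\bar{\mathbf X}^T\bar{\mathbf X}=\frac kr\mathbf I$.

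## III. Greedy MMV Algorithms with Few Refreshes

A pursuit maintains a selected set $\Omega$ and the residual $\mathbf R=\mathbf P_\Omega^\perp\mathbf Y$. Its *history* consists of $\mathbf Y$, an independent uniform seed $\omega\in[0,1]$, and the ordered list of atoms selected in each stage so far. Atoms are recorded as vectors, without their indices. All rules are Borel measurable and may depend on $k,r,m,n$.

**Definition 1** (Pursuit with $q$ refreshes). The pursuit runs in stages $0,1,\dots,q$. Each stage scores the atoms in one of two ways.

- **(P)** The score of $\varphi$ is $\nu(\mathbf R^T\varphi)$, where $\mathbf R$ is the current residual and $\nu$ is a nonzero seminorm on $\mathbb R^r$, fixed during the stage.
- **(S)** The score of $\varphi$ is $f(\varphi)$, where $f:\mathbb R^m\to\mathbb R$ is fixed during the stage.

Stage 0 has type (P) with the Euclidean norm. Each later stage starts with a *refresh*, which chooses the type, and $\nu$ or $f$, as an arbitrary function of the history.

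At each iteration the pursuit computes a threshold $\tau\in[-\infty,\infty]$ from the history. The unselected atom with the largest score is selected if that score exceeds $\tau$. Otherwise the stage ends. Ties are broken by the lexicographic order on $\mathbb R^m$. The pursuit halts after stage $q$ or when $|\Omega|=m$. It *succeeds* if then $\Lambda\subset\Omega$.

SOMP has $q=0$. Orthogonalizing the residual, or applying any other nonzero channel transform $\mathbf W$, is a refresh with $\nu(u)=\|\mathbf W^Tu\|$. A MUSIC completion is one stage of type (S). Hence SOMP+MUSIC [8] has $q=1$ and the method of [5] has $q=2$. Each iteration of RA-OMP or RA-ORMP is a stage of type (S), so RA-OMP+MUSIC has $q=k-r+1$.

Later guarantees for rank aware selection [9], [10] also use a new residual subspace at each step. The algorithm of [11] selects $\ell$ atoms at a time, and its guarantee allows $k-r+\lceil r/\ell\rceil$ iterations. On the negative side, Davies and Eldar [3, Thm. 3] treat SOMP by perturbing a rank one signal. Their example is undone by a single orthogonalization. We use their perturbation idea at $q+1$ nested scales. We know of no earlier lower bound in terms of the number of refreshes.

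The matching upper bound is attained by Algorithm 1. For a failure probability $\delta\in(0,1)$, its parameters are
$$q'=\min\{q,\lfloor k/r\rfloor\},\qquad K'=k-q'(r-1),\qquad d=(\sqrt{K'+1}+2\sqrt r)^2,$$
$$L=\log(2nk/\delta),\qquad \alpha=1-(\sqrt k+\sqrt{2L})/\sqrt m,\qquad \tau=\alpha/\sqrt d .$$

**Algorithm 1** Lazy RA-OMP

1. Set $\Omega=\emptyset$. Set $\mathbf B=\operatorname{ortho}(\mathbf Y)$ if $k>d$, and $\mathbf B=\mathbf Y$ otherwise.
2. While $|\Omega|<k$:
   - Find $i\notin\Omega$ maximizing $\|\mathbf B^T\varphi_i\|$.
   - If $k-|\Omega|>d$ and $\|\mathbf B^T\varphi_i\|\le\tau$, replace $\mathbf B$ by $\operatorname{ortho}(\mathbf B)$. Halt instead if $q'$ orthogonalizations have been used or $\operatorname{rank}\mathbf B<r$.
   - Otherwise add $i$ to $\Omega$ and replace $\mathbf B$ by $\mathbf P_\Omega^\perp\mathbf B$.

Between orthogonalizations $\mathbf B=\mathbf R\mathbf W$ for a fixed invertible $\mathbf W$. If $q'=0$, then $d>k$ and no orthogonalization occurs. Thus Algorithm 1 is a pursuit with $q$ refreshes.

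## IV. A Lower Bound for Sparse MMV Recovery

Fix a pursuit with $q$ refreshes, an integer $0\le w\le m-k$, and $\beta>0$ with $K>1+\beta^2$. We bound the probability of success with at most $w$ wrong selections in terms of
$$p=\exp\left(\frac{\beta m}{2(K-1-\beta^2)}\right)\left(\frac{w+1}{n-k+1}\right)^{\beta/(1+\beta)}.\tag{5}$$
We begin with two standard tools.

**Lemma 1.** *Under $\mathbb P$, let $g,\varphi\sim\mathcal N(0,\mathbf I_m/m)$ be jointly Gaussian with cross covariance $\rho\mathbf I_m/m$, where $\rho^2\le1/K$. Let $Z$ be independent of $(g,\varphi)$. Under $\mathbb Q$, let $g,\varphi,Z$ be independent with the same marginals. Then every event $E$ determined by $(g,\varphi,Z)$ satisfies*
$$\mathbb P(E)\le\exp\left(\frac{\beta m}{2(K-1-\beta^2)}\right)\mathbb Q(E)^{\beta/(1+\beta)}.$$

*Proof:* Let $\mathcal L=d\mathbb P/d\mathbb Q$. Write a standardized coordinate of $\varphi$ as $u=\rho v+\sqrt{1-\rho^2}\,h$, where $v$ is the corresponding standardized coordinate of $g$. It contributes the factor $(1-\rho^2)^{-1/2}e^{(u^2-h^2)/2}$ to $\mathcal L$.

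Under $\mathbb P$, the variables $u-h$ and $u+h$ are independent, and the product of their variances is $4\rho^2$. So $(u^2-h^2)/2$ is distributed as $\rho$ times a product of two independent standard normals. Hence
$$\mathbb E_{\mathbb Q}\mathcal L^{1+\beta}=\mathbb E_{\mathbb P}\mathcal L^\beta=\left[(1-\rho^2)^{\beta}(1-\beta^2\rho^2)\right]^{-m/2}\le\exp\left(\frac{m\beta(1+\beta)}{2(K-1-\beta^2)}\right),$$
using $-\log(1-x)\le x/(1-x)$. Apply Hölder's inequality to $\mathbb P(E)=\mathbb E_{\mathbb Q}[\mathcal L1_E]$. □

**Lemma 2.** *Suppose that random vectors $D_\epsilon$ converge to $D_0$ in probability and that their laws converge in total variation. Then $G(D_\epsilon)\to G(D_0)$ in probability for every Borel map $G$ into a separable metric space.*

*Proof:* Given $\eta>0$, Lusin's theorem provides a compact set on which $G$ is uniformly continuous and which contains $D_0$ with probability at least $1-\eta$. This set contains $D_\epsilon$ with probability at least $1-\eta-o(1)$. Apply uniform continuity and let $\eta\to0$. □

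We now construct the signal for $q\le k/r$, in which case $K=k-q(r-1)\ge2$. Split $\Lambda$ into groups $\Lambda_1,\dots,\Lambda_q$ of size $r-1$ and a last group $\Lambda_{q+1}$ of size $K$. Let $b$ and $z_a$, $a\in\Lambda$, be independent standard Gaussian vectors in $\mathbb R^r$. Set
$$x_a=b+\epsilon_lz_a,\qquad a\in\Lambda_l.\tag{6}$$
If every $\epsilon_l$ is positive, $\mathbf X$ is almost surely in general position.

The scales will decrease rapidly. The common vector $b$ then occupies one dimension of the residual, and the next group fills the other $r-1$. This hides the later groups. No refresh can cancel $b$, because the history does not determine it accurately enough.

**Definition 2** (Test run). Let $i\in\Lambda_{j+1}$, where $0\le j\le q$. The *test run for $i$* applies the pursuit to the same $\mathbf Y$ with three changes:

- In stage $l\le j$, only atoms indexed by $\Lambda^c\cup\{i\}\cup\Lambda_1\cup\dots\cup\Lambda_l$ are offered.
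- All thresholds in stage $j$ are $-\infty$.
- The run stops when it selects $i$ or makes its $(w+1)$th wrong selection.

Let $E_i$ be the event that it stops by selecting $i$.

A test run makes at most $k-K+w+1<m$ selections. For the next three lemmas, fix $j$, $i\in\Lambda_{j+1}$ and $\epsilon_1,\dots,\epsilon_j>0$. Put $A=\Lambda_1\cup\dots\cup\Lambda_j$ and $H=\Lambda\setminus A$. The *truncated model* has $\epsilon_{j+1}=\dots=\epsilon_{q+1}=0$, so that
$$\mathbf Y=\Phi_A\mathbf X_{A,:}+\sqrt{|H|}\,g\,b^T,\qquad g=|H|^{-1/2}\sum_{a\in H}\varphi_a.\tag{7}$$

**Lemma 3.** *In the truncated model, $\mathbb P(E_i)\le p$.*

*Proof:* The event is determined by $g$, $\varphi_i$ and $Z=(\omega,b,(z_a),\Phi_A,\Phi_{\Lambda^c})$. Lemma 1 applies with $\rho^2=1/|H|\le1/K$.

Under $\mathbb Q$, the $n-k+1$ atoms indexed by $\Lambda^c\cup\{i\}$ are i.i.d. and independent of $(\omega,\mathbf Y,\Phi_A)$. Continue the test run until it has selected $w+1$ of them. This run treats them symmetrically, and $E_i$ says that $i$ is one of those selected. Thus $\mathbb Q(E_i)=(w+1)/(n-k+1)$. □

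To transfer this bound to positive scales, we must deal with discontinuous refresh rules. For $j\ge1$, everything up to and including the $j$th refresh of the test run is a function of
$$D=(\omega,\ \mathbf Y,\ \Phi_{A\setminus\Lambda_j},\ \varphi_i,\ \Phi_{\Lambda^c}).$$
Given $b$ and $(z_a)$, this is a uniform seed together with an independent centered Gaussian vector. In the truncated model that Gaussian vector is almost surely nondegenerate. Indeed, after conditioning on the atoms listed in $D$, the random part of $\mathbf Y$ is
$$\sum_{a\in\Lambda_j}\varphi_ax_a^T+\Big(\sum_{a\in H\setminus\{i\}}\varphi_a\Big)b^T .$$
The $r$ left factors are independent nondegenerate Gaussians, and the $r$ right factors almost surely form a basis of $\mathbb R^r$. This has two consequences:

- **(D1)** In the truncated model, $(b,D)$ has a joint density.
- **(D2)** As $(\epsilon_{j+1},\dots,\epsilon_{q+1})\to0$, the law of $D$ converges in total variation to its truncated law.

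For (D2), apply Scheffé's lemma to the conditional Gaussian densities, then average over $b$ and $(z_a)$.

**Lemma 4.** *In the truncated model, almost surely, if the test run reaches stage $j$ and that stage has type (P), then the largest score is unique at each of its iterations.*

*Proof:* First, $\nu(b)>0$ almost surely. This is clear for $j=0$. For $j\ge1$, the kernel of $\nu$ is a proper subspace determined by $D$, so the claim follows from (D1) and Fubini's theorem.

Next, the score $\varphi\mapsto\nu(\mathbf R^T\varphi)$ is a nonzero seminorm at every iteration. To see this, let $T$ index the wrong atoms selected so far. Then $\Omega\subset A\cup T$ and $|A\cup T|\le k-K+w<m$. Almost surely $v=\mathbf P^\perp_{A\cup T}g\ne0$ for all of the finitely many possible $T$. By (7), $\mathbf R^Tv=\mathbf Y^Tv=\sqrt{|H|}\,\|v\|^2b$, so $v$ has positive score.

Now fix $a\in A\cup\Lambda^c$ and an integer $t$. Consider the test run with atom $a$ withheld. When its $t$th selection occurs in stage $j$ with type (P), let $\sigma$ be the score function and $\gamma$ the winning score. Both are functions of $\omega$, $\mathbf Y$ and the other atoms. If the original test run has not chosen $a$ before its $t$th selection, the two runs agree until that selection. Then $a$ can tie for the largest score only if $\sigma(\varphi_a)=\gamma$.

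Suppose $a\in\Lambda^c$. Then $\varphi_a$ is independent of $(\sigma,\gamma)$. Level sets of a nonzero seminorm are null, so almost surely $\sigma(\varphi_a)\notin\{0,\gamma\}$ whenever $\sigma\neq0$. Hence no wrong atom ties for the largest score. Since some wrong atom is always unselected, the largest score is also positive.

Suppose $a\in A$. Write $\varphi_a=\lambda u$ with $\|u\|=1$, and put $y=\lambda x_a$. Given $b$, the pair $(\varphi_a,x_a)$ has a density. So $\lambda$ has a conditional density given $u$, $y$, $b$, $\omega$ and all other atoms and rows. These variables determine $\mathbf Y$, because $\varphi_ax_a^T=uy^T$. They therefore determine $\sigma$ and $\gamma$, and the event $\lambda\sigma(u)=\gamma>0$ has probability zero.

Every tie involves some $a\ne i$. A finite union over $a$ and $t$ completes the proof. □

**Lemma 5.** *As $(\epsilon_{j+1},\dots,\epsilon_{q+1})\to0$, $\mathbb P(E_i)$ converges to its value in the truncated model.*

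*Proof:* Couple the models by using the same $\omega,b,(z_a),\Phi$. Only $\mathbf Y$ changes, and it converges almost surely.

Let $j\ge1$. If the test run stops before stage $j$, then $D$ determines $1_{E_i}$. The same holds if stage $j$ has type (S), since only the ranking of $\varphi_i$ among the wrong atoms matters. In these cases define $G(D)=1_{E_i}$. Otherwise let $G(D)=(\Omega,\nu)$ at the start of stage $j$.

With the uniform distance on the unit sphere for seminorms, $G$ takes values in a separable metric space. By (D2) and Lemma 2, $G(D)$ converges in probability to its truncated value. For $j=0$ the pair $(\Omega,\nu)$ is constant.

A stage of type (P) is decided by finitely many comparisons among the numbers $\nu(\mathbf Y^T\mathbf P^\perp_{\Omega'}\varphi_a)$. These are continuous in $(\nu,\mathbf Y)$, and by Lemma 4 the winning comparisons are strict in the truncated model. Hence the two models give the same value of $1_{E_i}$ with probability tending to one. □

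**Theorem 6** (Lower bound). *Let $q\ge0$, $0\le w\le m-k$, $\beta>0$ and $K>1+\beta^2$. For every pursuit with $q$ refreshes there is a fixed $\mathbf X$ in general position such that*
$$\mathbb P\{\text{success with at most }w\text{ wrong selections}\}\le2kp,\tag{8}$$
*with $p$ as in (5). For $w=m-k$ this bounds the probability of success.*

*Proof:* Suppose first that $q\le k/r$. We choose the scales in (6) successively. Given $\epsilon_1,\dots,\epsilon_j$, Lemmas 3 and 5 provide $\eta_j>0$ such that $\mathbb P(E_i)\le2p$ for all $i\in\Lambda_{j+1}$ whenever all later scales are at most $\eta_j$. Take $\epsilon_{j+1}=\min\{\eta_0,\dots,\eta_j\}$ for $j=0,\dots,q$. Then $\mathbb P(E_i)\le2p$ for every $i\in\Lambda$.

Call a selection from $\Lambda_{j+1}$ *early* if it occurs in a stage numbered at most $j$. A successful run makes an early selection, since it must select from $\Lambda_{q+1}$. Let $i$ be the first early selection, and suppose at most $w$ wrong selections precede it.

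Each preceding selection is offered to the test run for $i$ in the stage where it occurs. Withholding other atoms changes neither these selections nor the ends of the preceding stages. So $E_i$ occurs. A union bound proves (8) on average over (6), and hence for some fixed $\mathbf X$ in general position.

For $q>k/r$ we have $K=k/r$, and no perturbation is needed. By Forster's theorem there is an $\mathbf X$ in general position with unit nonzero rows and $\mathbf X^T\mathbf X=K\mathbf I$. For $i\in\Lambda$ put $g=K^{-1/2}\mathbf Yx_i$. This vector has correlation $K^{-1/2}$ with $\varphi_i$, and $\mathbf Y(\mathbf I-x_ix_i^T)$ is independent of $(g,\varphi_i)$.

Run the pursuit offering only $\Lambda^c\cup\{i\}$. By Lemma 1 and symmetry, $i$ is among the first $w+1$ selections with probability at most $p$. Success with at most $w$ wrong selections implies this event for the first correct index selected. A union bound gives (8). □

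## V. Sparse MMV Recovery by Lazy RA-OMP

Following [1], we first analyze the *restricted run*, in which Algorithm 1 is offered only the atoms in $\Lambda$. In the next two lemmas assume $\sigma_{\min}(\Phi_\Lambda)\ge\alpha>0$. General position then gives $\operatorname{rank}\mathbf R=r$ whenever at least $r$ indices remain, as in [4, Lem. 4]. Since $d>r$, all orthogonalizations are well defined. The first lemma is a variant of [4, Lem. 2].

**Lemma 7.** *Let $\Omega,T\subset\Lambda$ be disjoint, let $\Pi$ project onto $\operatorname{range}(\mathbf P^\perp_\Omega\Phi_T)$, and suppose $\mathbf B=\mathbf P_\Omega^\perp\mathbf B$. Then*
$$\alpha^2\|\Pi\mathbf B\|_F^2\le\sum_{i\in T}\|\mathbf B^T\varphi_i\|^2 .$$

*Proof:* We have $\|\mathbf P_\Omega^\perp\Phi_Tu\|=\min_v\|\Phi_Tu+\Phi_\Omega v\|\ge\alpha\|u\|$. Thus $\mathbf P_\Omega^\perp\Phi_T$ has least singular value at least $\alpha$. The right side of the claim equals $\|(\mathbf P_\Omega^\perp\Phi_T)^T\Pi\mathbf B\|_F^2$. □

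A single stage may select fewer than $r-1$ atoms. The next lemma shows that such shortfalls are repaid.

**Lemma 8.** *The restricted run selects all $k$ indices using at most $q'$ orthogonalizations.*

*Proof:* The claim is immediate if $k\le d$. Otherwise $q'\ge1$. Suppose that stages $1,\dots,q'$ all end at the threshold test, leaving $s>d$ indices.

Let stage $t$ select $N_t$ atoms and end with the matrix $\mathbf B_t$. Put $\mathbf M_t=\mathbf B_t^T\mathbf B_t$, with eigenvalues $1\ge\mu_{t,1}\ge\dots\ge\mu_{t,r}>0$. The stage applies a projection of codimension $N_t$ to a matrix with orthonormal columns. Hence at least $r-N_t$ eigenvalues equal 1. At its end every remaining score is at most $\tau=\alpha/\sqrt d$. Lemma 7, with $T$ the set of all remaining indices, gives
$$\operatorname{tr}\mathbf M_{q'}\le s/d.\tag{9}$$

Now apply Lemma 7 to $\mathbf B_t$, with $T$ the set selected in stage $t+1$. Since $\mathbf B_{t+1}=(\mathbf I-\Pi)\mathbf B_t\mathbf M_t^{-1/2}$, von Neumann's trace inequality gives
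$$\frac{N_{t+1}}d\ge\|\Pi\mathbf B_t\|_F^2=\operatorname{tr}\big(\mathbf M_t(\mathbf I-\mathbf M_{t+1})\big)\ge\sum_{l=1}^r\mu_{t,l}(1-\mu_{t+1,l}).\tag{10}$$

Let $\theta=\sqrt{r/d}<1/2$. Let $u_{t,l}$ be the point of $[\theta,1-\theta]$ nearest to $\mu_{t,l}$, and define
$$\Psi_t=\sum_{l=1}^r(u_{t,l}-\theta).$$
Then
$$(1-2\theta)(r-N_t)_+\le\Psi_t\le\operatorname{tr}\mathbf M_t.\tag{11}$$
If $u=u_{t,l}$ exceeds $u'=u_{t+1,l}$, then $\mu_{t,l}\ge u$ and $\mu_{t+1,l}\le u'$. The corresponding term of (10) is therefore at least
$$u(1-u')=(u-u')+u'(1-u)\ge(u-u')+\theta^2 .$$
All other terms are nonnegative. So whenever $\Psi_t>\Psi_{t+1}$, we get $N_{t+1}/d\ge\Psi_t-\Psi_{t+1}+r/d$. In every case,
$$d(\Psi_t-\Psi_{t+1})\le(N_{t+1}-r)_+.\tag{12}$$

Let $\Delta=\max_t(r-N_t)_+$ be the largest shortfall and $V=\sum_t(N_t-r)_+$ the total surplus. Sum (12) from a stage attaining $\Delta$ to the last stage. By (9) and (11),
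$$V\ge d(1-2\theta)\Delta-s\ge c\Delta-s,\qquad c=K'+1,$$
where we used $d(1-2\theta)=\sqrt{dc}\ge c$. Since $q'r\le k$, we have $q'\le K'<c$. Together with $V\ge0$, this gives $V\ge\frac{q'}c(c\Delta-s)$. Consequently
$$k-s=\sum_tN_t\ge q'r-q'\Delta+V\ge q'r-\frac{q's}c .$$
Rearranging, $s(c-q')/c\le k-q'r=K'-q'<c-q'$. Thus $s<c\le d$, a contradiction. □

**Theorem 9** (Lazy RA-OMP recovery). *Let $\mathbf X$ be fixed and in general position, let $q\ge0$, and let $K$ be given by (2). If*
$$\sqrt m\ge2\sqrt k+(\sqrt K+3\sqrt r+2)\sqrt{2\log(2nk/\delta)},\tag{13}$$
*then with probability at least $1-\delta$ Algorithm 1 selects exactly $\Lambda$.*

*Proof:* We have $K'=K$ if $q\le k/r$, and $K'\le K+r$ otherwise. So $\sqrt d<\sqrt K+3\sqrt r+1$, and (13) implies
$$\alpha\sqrt m>\sqrt k+\sqrt{2dL}.\tag{14}$$
The restricted run tests at most $k+q'\le2k$ matrices $\mathbf B$, all independent of the wrong atoms. By (3) and (4), outside an event of probability $(1+2k(n-k))e^{-L}\le\delta$, we have $\sigma_{\min}(\Phi_\Lambda)\ge\alpha$ and
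$$\|\mathbf B^T\varphi_i\|\le(\|\mathbf B\|_F+\sqrt{2L}\,\|\mathbf B\|)/\sqrt m\tag{15}$$
for all these $\mathbf B$ and all $i\notin\Lambda$.

Consider an iteration with $s\ge1$ indices remaining and largest correct score $\gamma$. Here $\mathbf B\ne0$, and Lemma 7 gives $\|\mathbf B\|_F\le\sqrt s\,\gamma/\alpha$.

If $s>d$, then $\|\mathbf B\|\le1=\tau\sqrt d/\alpha$. By (14) and (15), every wrong score is less than $\max\{\gamma,\tau\}$.

If $s\le d$, then $\|\mathbf B\|\le\|\mathbf B\|_F\le\sqrt d\,\gamma/\alpha$, and every wrong score is less than $\gamma$.

In both cases the wrong atoms do not affect the decision. The full run therefore equals the restricted run, and Lemma 8 applies. □

**Corollary 10** (Sharp threshold). *Fix $\varepsilon\in(0,1)$ and let $n\to\infty$, with $K\to\infty$ and $\log k=o(\log n)$.*

1. *If $m\le(2-\varepsilon)K\log n$, then for every sequence of pursuits with $q$ refreshes there are signals in general position on which the probability of success tends to 0.*
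2. *If $m\ge(2+\varepsilon)K\log n$, $r=o(K)$ and $k=o(K\log n)$, then Algorithm 1 with $\delta=1/\log n$ succeeds with probability tending to 1 on every sequence of signals in general position.*

*Proof:* For the first part take $w=m-k$ and $\beta=\varepsilon/4$. Then $\log(w+1)=o(\log n)$, so
$$\log(2kp)\le\beta\left(1-\frac\varepsilon2-\frac1{1+\beta}+o(1)\right)\log n\to-\infty .$$
For the second part, the square of the right side of (13) is $(2+o(1))K\log n$. □

Since $K\ge k/r$, the conditions on $K$ hold for every $q$ when $r=o(\min\{\sqrt k,\log n\})$.

The lower bound also applies at large rank. Let $k\to\infty$ and $\log k=o(\log n)$. If $q\le(1-\varepsilon)k/r$, then $K\ge\varepsilon k$, so order $k\log n$ measurements are necessary. For example, at $r=\lfloor k/3\rfloor$ the method of [5] needs $(\frac23-o(1))k\log n$ measurements in the worst case, while (1) is $O(k+\log n)$.

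The order of the threshold persists for $k\le n^\kappa$, with $\kappa\in(0,1)$ fixed, if wrong selections are not allowed. Take $w=0$ and $\beta=(1+\kappa)/(1-\kappa)$. Then (8) tends to zero when $K\to\infty$ and $m\le\frac18(1-\kappa)^2K\log n$. As $m\ge k$ is also necessary, Theorem 9 is optimal in order in this range whenever $r=O(K)$.

## VI. Sparse MMV Recovery with an Oracle Transform

Theorem 6 does not mean that no good channel transform exists. Let $\psi(\mathbf X)\ge1$ be the squared spectral norm of $\mathbf X_{\Lambda,:}$ after its rows are normalized. This is the sparsity-overlap function introduced for the group Lasso in [12]. It also controls SOMP, for which multichannel gains with random coefficients were shown in [13].

**Theorem 11** (SOMP after an oracle transform). *There is an absolute constant $C$ such that, for any fixed $\mathbf X$ with $k$ nonzero rows, SOMP selects exactly $\Lambda$ in $k$ iterations with probability at least $1-\delta$ if*
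$$m\ge C\big(k+\psi(\mathbf X)\log(2n/\delta)\big).$$
*If $\mathbf X$ is in general position, there is an invertible $\mathbf W$, depending only on $\mathbf X$, such that the same holds for SOMP on $\mathbf Y\mathbf W$ with $k/r$ in place of $\psi(\mathbf X)$.*

*Proof:* Forster's theorem gives $\psi(\mathbf X\mathbf W)=k/r$, so it suffices to prove the first claim. Write $\psi=\psi(\mathbf X)$. By (4), the singular values of $\Phi_\Lambda$ lie in $[\frac12,\frac32]$ except with probability $\delta/4$.

Fix a nonempty $S\subset\Lambda$. Put $\Omega=\Lambda\setminus S$, $\mathbf R=\mathbf P_\Omega^\perp\mathbf Y$, $\zeta=\|\mathbf X_{S,:}\|$ and $\gamma=\max_{i\in S}\|\mathbf R^T\varphi_i\|$. Let $S_1$ contain the $i\in S$ with $\|x_i\|\ge\zeta/(2\sqrt\psi)$, and let $S_2=S\setminus S_1$. Denote the corresponding row submatrices by $\mathbf X_1$ and $\mathbf X_2$. Then $\|\mathbf X_2\|\le\zeta/2\le\|\mathbf X_1\|_F$, and
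$$\sum_{i\in S_1}\langle\mathbf R^T\varphi_i,x_i\rangle=\|\mathbf P_\Omega^\perp\Phi_{S_1}\mathbf X_1\|_F^2+\langle\Phi_{S_1},\mathbf F\rangle,\qquad \mathbf F=\mathbf P_\Omega^\perp\Phi_{S_2}\mathbf X_2\mathbf X_1^T.\tag{16}$$
Since $\mathbf F$ is independent of $\Phi_{S_1}$, the last term is at least $-\|\mathbf F\|_F/12$ except with probability $e^{-m/288}$. For large $C$ this holds for all $S$ at once, except with probability $2^ke^{-m/288}\le\delta/4$.

Now $\|\mathbf F\|_F\le\frac32\|\mathbf X_1\|_F^2$, so (16) is at least $(\frac14-\frac18)\|\mathbf X_1\|_F^2$. It is also at most $\gamma\sum_{S_1}\|x_i\|\le2\gamma\sqrt\psi\,\|\mathbf X_1\|_F^2/\zeta$. Hence
$$\|\mathbf R\|\le\tfrac32\zeta\le24\sqrt\psi\,\gamma .$$
Lemma 7 also gives $\|\mathbf R\|_F\le2\sqrt k\,\gamma$.

Apply (3), with $L=\log(2nk/\delta)$, to the $k$ residuals of SOMP restricted to $\Lambda$. Except with probability $\delta/2$, every wrong score is at most $(2\sqrt k+24\sqrt{2\psi L})\gamma/\sqrt m$. This is less than $\gamma$ when $C$ is large. □

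## VII. Conclusion

Repeated orthogonalization is essential to the guarantee of [4]. In the regime of Corollary 10, the best pursuit with $q$ refreshes has worst case threshold $2\max\{k-q(r-1),k/r\}\log n$, and no refresh allowed by Definition 1 does better than orthogonalization. For $r\le\sqrt k$, Theorem 9 retains (1) with $\lfloor k/r\rfloor$ refreshes in place of $k-r+1$.

The lower bound concerns the same signal class as [4], but its hard signals are close to rank one. Their scales depend on the pursuit, and we have not quantified them. The bound counts changes of selection rule rather than arithmetic operations. It does not cover methods, such as convex programs, that process unselected atoms jointly. Finding the tradeoff under a bound on the condition numbers of the submatrices of $\mathbf X$ remains open.

## References

[1] J. A. Tropp and A. C. Gilbert, "Signal recovery from random measurements via orthogonal matching pursuit," *IEEE Trans. Inf. Theory*, vol. 53, no. 12, 2007.

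[2] A. K. Fletcher and S. Rangan, "Orthogonal matching pursuit: A Brownian motion analysis," arXiv:1105.5853.

[3] M. E. Davies and Y. C. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Inf. Theory*, vol. 58, no. 2, 2012; arXiv:1004.4529.

[4] J. D. Blanchard and M. E. Davies, "Recovery guarantees for rank aware pursuits," *IEEE Signal Process. Lett.*, vol. 19, no. 7, 2012.

[5] K. Lee and Y. Bresler, "iMUSIC: Iterative MUSIC algorithm for joint sparse recovery with any rank," arXiv:1004.3071v1.

[6] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

[7] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, no. 4, 2002.

[8] J. M. Kim, O. K. Lee, and J. C. Ye, "Compressive MUSIC: A missing link between compressive sensing and array signal processing," arXiv:1004.4398v1.

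[9] K. Lee, Y. Bresler, and M. Junge, "Subspace methods for joint sparse recovery," *IEEE Trans. Inf. Theory*, vol. 58, no. 6, 2012.

[10] K. S. Kim and S.-Y. Chung, "Greedy subspace pursuit for joint sparse recovery," arXiv:1601.07087.

[11] J. Kim, J. Wang, L. T. Nguyen, and B. Shim, "Joint sparse recovery using signal space matching pursuit," arXiv:1912.12804.

[12] G. Obozinski, M. J. Wainwright, and M. I. Jordan, "Support union recovery in high-dimensional multivariate regression," *Ann. Statist.*, vol. 39, no. 1, 2011.

[13] R. Gribonval, H. Rauhut, K. Schnass, and P. Vandergheynst, "Atoms of all channels, unite! Average case analysis of multi-channel sparse recovery using greedy algorithms," *J. Fourier Anal. Appl.*, vol. 14, 2008.
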